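\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Bandit Learning to Rank in Polynomial Time:\\ The Computational Price of Equal Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online learning to rank (ONL2R) with equal treatment, all user types receive the same ranking, and the learner maximizes the average of a utility $f$ of their click rates. Existing policies for the position-based click model assume a solver whose error vanishes over time. It has been open which utilities admit such guarantees in polynomial time, and what is achievable for the others. We study the \emph{price} of equal treatment, defined as the least regret per round that a polynomial-time policy can guarantee. Assuming $\mathrm{NP}\ne\mathrm{RP}$, we obtain three main results. i) For every nondecreasing Lipschitz $f$, the price lies between an explicit quantity $\kappa(f)$ and $4\kappa(f)$. Efficient sublinear regret is possible if and only if $f$ is affine. ii) For every such $f$, concave or not, the price is exactly $\kappa(f)$ in the limit where optimality ties no arm to a particular position. iii) With no assumption on the instance, the price is exactly $\kappa(f)$ for all convex utilities and for a class of concave ones. In particular, for Nash welfare with arm means within a factor $R\le2$ of each other, it equals $\frac14\ln\frac{(R+1)^2}{4R}$. The concave case uses a local search over several rankings that repel one another.
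\end{abstract}

\section{Introduction}

Online learning to rank (ONL2R) uses clicks to improve a displayed list while the list is in service. In the position-based click model, a click requires that the user look at a position and like the item there. For a homogeneous population, the best list is found by sorting, so the difficulty is statistical \cite{lagree,komiyama,toprank}.

Zhou et al.~\cite{zhou} introduced a version in which each user type has its own position preferences and its own tastes. Personalized treatment still amounts to sorting. Under \emph{equal treatment}, one ranking must serve all types, and its quality is a collective utility function (CUF) such as utilitarian or Nash welfare. Their regret bounds for this setting require a solver for the CUF whose error tends to zero. They note that the optimization may be NP-hard, suggest branch-and-bound for concave utilities, and leave non-concave utilities aside. This raises the question we study: \emph{for a given welfare criterion, how well can an efficient equal treatment policy do?}

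A sharp answer faces three difficulties. First, the utility need not be concave, so there is no general submodular structure. Second, the click probabilities of each type form a rank-one matrix, and a hardness proof must work within this restriction. Third, a ranking is a matching between arms and positions. Independent rounding therefore produces collisions, and the standard local search guarantee is far from tight.

Our results are as follows. All lower bounds assume $\mathrm{NP}\ne\mathrm{RP}$, and all upper bounds are unconditional.
\begin{itemize}
\item We identify a quantity $\kappa(f)$, the \emph{decoupling gap} of the utility, and show that no efficient policy guarantees less than $\kappa(f)$ regret per round. Maximizing clicks loses at most $4\kappa(f)$. Consequently, the utilitarian CUF is the only one that admits efficient sublinear regret (Theorems~\ref{thm:lower} and~\ref{thm:all}).
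\item We give a policy, FlowRank, that matches the lower bound for every utility up to an additive $O(c^{-1/4})$. Its assumption is that some lottery over optimal rankings uses each arm--position pair with probability at most $1/c$. The lower bound persists under this assumption (Theorem~\ref{thm:flow}).
\item With no assumption on the instance, we find the exact price for every convex utility and for a class of concave utilities. In the convex case, maximizing clicks is already optimal. In the concave class, which includes Nash welfare with arm means within a factor of two, a new policy, RepelRank, is optimal and at least halves the guaranteed loss (Theorems~\ref{thm:all} and~\ref{thm:repel}).
\item For concave utilities, the price vanishes if all types order the positions in the same way. The obstruction thus comes from type-specific position preferences (Theorem~\ref{thm:order}).
\end{itemize}

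\section{Related Work}

\textbf{1) MAB-Based ONL2R and Fair Bandits:}
Position-based bandits have been studied with known \cite{lagree} and unknown \cite{komiyama} position preferences, and within general click models \cite{toprank}. Our model is that of \cite{zhou}, which proves neither a hardness result nor a polynomial-time guarantee for nonlinear utilities with growing list length. Nash welfare has also been studied for multi-agent \cite{hossain} and dueling \cite{ahmed} bandits, where the learner chooses a distribution over individual arms.

\textbf{2) Approximation Thresholds:}
Feige's threshold for maximum coverage \cite{feige} was extended to concave coverage in \cite{dudycz,barman}. The results of \cite{barman} are multiplicative, allow one matroid constraint, and are tight for concave functions of sublinear growth. Our reduction adapts the partition systems of these works, replacing them by independent copies of an arbitrary random vector. It covers every nondecreasing Lipschitz utility. The decoupling gap is an additive form of the correlation gap \cite{adsy}. Deducing a regret lower bound by simulating the learner is standard; see, e.g., \cite{ds}.

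\textbf{3) Optimization over Matchings:}
For concave $f$, the CUF is a monotone submodular function of the matching. Local search along short alternating paths gives a $(\frac12-\epsilon)$-approximation \cite{lsv,fnsw}; see \cite{crsvz} for recent results on near-perfect matchings. For Nash welfare with $R=2$, this bounds the additive loss by about $0.347$, whereas we show that the optimal value is about $0.029$. RepelRank uses the same moves, with an auxiliary objective as in non-oblivious local search \cite{fw}. Its new ingredient is a covariance penalty between several rankings. The rounding in FlowRank selects an available arm with its fractional value divided by its probability of being available, a device familiar from online matching \cite{cw}.

\section{System model and problem formulation}

\textbf{1) System Setup:}
There are $N$ user types, $M$ arms and $K\le M$ positions. We write $n=N+M$. Type $i$ has an arrival probability $\lambda_i$, a probability vector $\rho_i$ over positions, and arm means $\mu_{ij}$. All of these are unknown. The means lie in a known interval $I\subseteq[0,1]$ with distinct rational endpoints.

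A ranking is an injection $\sigma:[K]\to[M]$, where $\sigma(k)$ is the arm at position $k$. The click rate of type $i$ and the CUF are
\[
u_i(\sigma)=\sum_{k}\rho_{ik}\,\mu_{i\sigma(k)},\qquad \Gamma(\sigma)=\sum_i\lambda_i f(u_i(\sigma)).
\]
We also use these formulas for maps that are not injective.

\begin{assumption}
The utility $f:I\to\mathbb R$ is fixed, nondecreasing and Lipschitz.
\end{assumption}

Since $\sum_k\rho_{ik}=1$, an affine rescaling of the means can be absorbed into $f$. Except when estimating from clicks, we therefore take $I=[0,1]$, and let $L\ge1$ be a Lipschitz constant of the rescaled utility. Up to an additive constant, Nash welfare on $I=[\mu_0,R\mu_0]$ becomes $f_R(x)=\ln(1+(R-1)x)$.

\textbf{2) Agent-User Interaction Protocol:}
In round $t$, the learner chooses $\sigma_t$ using past observations only. A user of type $i\sim\lambda$ looks at one position $k\sim\rho_i$ and clicks with probability $\mu_{i\sigma_t(k)}$. The learner sees the type and the clicked position, if there is one.

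\textbf{3) Regret Modeling:}
Let $\sigma^*$ maximize $\Gamma$, let $\Gamma^*=\Gamma(\sigma^*)$, and let $\Reg(t)=t\Gamma^*-\sum_{s\le t}\E\Gamma(\sigma_s)$. A randomized policy is \emph{efficient} if round $t$ takes time polynomial in $n$ and $t$. The \emph{price} on a class of instances is the infimum of all $\gamma\ge0$ for which some efficient policy satisfies
\begin{equation}\label{eq:price}
\Reg(t)\le\gamma t+p(n)\,t^{a}\quad\text{for all $t$ and all instances in the class,}
\end{equation}
for some polynomial $p$ and some $a<1$. \emph{Efficient sublinear regret} means \eqref{eq:price} with $\gamma=0$. We write $\Pi(f)$ for the price on all instances.

For an integer $c\le M$, let $\Gamma_c^*$ be the largest value of $\E\Gamma(\sigma)$ over random rankings with $\PP(\sigma(k)=j)\le1/c$ for all $k,j$. An instance is \emph{$c$-flexible} if $\Gamma_c^*=\Gamma^*$. This holds, for example, if the arms come in groups of at least $c$ equivalent items. Here $c$ is a constant that does not grow with the instance, and $M=K$ is allowed. We write $\Pi_c(f)$ for the price on $c$-flexible instances, so that $\Pi_1=\Pi$.

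\section{Policy design and analysis}

\subsection{Preliminaries}

Constants and functions that depend only on $f$, $c$ and the target accuracy can be replaced by fixed rational approximations. We suppress these approximations, as well as the exponentially small error in sampling with fair coins.

\textbf{1) The Decoupling Gap:}
For a random vector $Z$, let $Z^\perp$ have independent coordinates with the same marginals as $Z$. Define
\begin{equation}\label{eq:kappa}
\kappa(f)=\sup_{r,\,w,\,Z}\ \Big\{\E f(\langle w,Z\rangle)-\E f(\langle w,Z^\perp\rangle)\Big\},
\end{equation}
where $r\ge1$, $w$ is a probability vector in $\mathbb R^r$, and $Z$ takes values in $[0,1]^r$. Adding an affine function to $f$ does not change $\kappa(f)$. We also define
\[
g(f)=2\min_{A\text{ affine}}\|f-A\|_\infty,\qquad f^\circ(x)=f(x)-(1-x)f(0)-xf(1).
\]

\textbf{2) Parameter Estimator:}
Each of our policies first shows $t_0$ uniformly random rankings. Let $\hat\lambda_i$ be the fraction of these rounds with type $i$. Let $\tilde w_{ijk}$ be $M$ times the fraction in which type $i$ arrived and clicked arm $j$ at position $k$. Set
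\[
\hat\mu_{ij}=\operatorname{proj}_I\Big(\sum_k\tilde w_{ijk}\big/\hat\lambda_i\Big),\qquad
\hat\rho_{ik}=\sum_j\tilde w_{ijk}\Big/\sum_{j,l}\tilde w_{ijl},
\]
with arbitrary valid values when a denominator is zero. The policy runs a solver on the estimated instance and shows its output from then on.

\begin{lemma}\label{lem:learn}
Suppose that on every instance with $M\ge c$, the solver returns $\sigma$ with $\E\Gamma(\sigma)\ge\Gamma_c^*-\gamma$, where $\gamma\ge0$. Then, for a constant $C_f$ depending only on $f$ and $I$,
\[
t\Gamma_c^*-\sum_{s\le t}\E\Gamma(\sigma_s)\le\big(\gamma+C_f\,n^4/\sqrt{t_0}\big)t+Lt_0 .
\]
\end{lemma}

With exhaustive search as the solver, the lemma shows that the price would be zero without the limit on running time.

\textbf{3) Covariance of Two Rankings:}
Define $C=\sum_i\lambda_iC_i$, where
\[
C_i(\sigma,\tau)=\sum_k\rho_{ik}\min\{\mu_{i\sigma(k)},\mu_{i\tau(k)}\}-u_i(\sigma)u_i(\tau).
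\]
This is the covariance of $\mathbf 1\{\theta<\mu_{i\sigma(k)}\}$ and $\mathbf 1\{\theta<\mu_{i\tau(k)}\}$ when $k\sim\rho_i$ and $\theta$ is independent and uniform on $[0,1]$. Hence $C$ is a positive semidefinite kernel with $|C|\le1/4$.

\subsection{Policy design for equal treatment}

\textbf{1) FlowRank:}
The solver lets each type choose its own random list, provided that all types agree on the probability $x_{kj}$ of placing arm $j$ at position $k$.

To express this as a small linear program, let $G=\lceil KL/\epsilon\rceil$. For type $i$, build a layered graph with nodes $(k,z)$, where $0\le k\le K$ and $0\le z\le G$. For each arm $j$, an arc labeled $j$ goes from $(k-1,z)$ to $(k,z+\lfloor G\rho_{ik}\mu_{ij}\rfloor)$ whenever the latter node exists. The program has one unit flow for each type, from $(0,0)$ to layer $K$, and reads
\begin{equation}\label{eq:lp}
\begin{aligned}
\max\ \ &\textstyle\sum_i\lambda_i\sum_z f(z/G)\cdot(\text{flow of type $i$ into }(K,z))\\
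\text{s.t.}\ \ &(\text{flow of type $i$ entering layer $k$ on arcs labeled $j$})=x_{kj}\quad\forall i,k,j,\\
&\textstyle 0\le x_{kj}\le1/c\quad\forall k,j,\qquad\sum_kx_{kj}\le1\quad\forall j.
\end{aligned}
\end{equation}
Algorithm~\ref{alg:flow} rounds $x$ to a ranking whose positions look almost independent to every type.

\begin{algorithm}[h]
\caption{The FlowRank Solver.}\label{alg:flow}
\begin{algorithmic}[1]
\State Solve \eqref{eq:lp}. Set $\eta=c^{-1/4}$ and $A=[M]$.
\State Set $a_{kj}=1-(1-\eta)\sum_{l<k}x_{lj}$ and $q_{kj}=(1-\eta)x_{kj}/a_{kj}$.
\For{$k=1,\dots,K$}
\If{$\sum_{j\in A}q_{kj}\le1$}
\State Draw at most one arm, $j\in A$ with probability $q_{kj}$. Place it at $k$ and delete it from $A$.
\Else
\State Leave $k$ empty. Delete each $j\in A$ independently with probability $q_{kj}$.
\EndIf
\EndFor
\State Fill the empty positions with distinct unplaced arms.
\end{algorithmic}
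\end{algorithm}

\textbf{2) RepelRank:}
This solver keeps $\ell$ rankings. It rewards each through a concave Lipschitz function $\Phi$, and penalizes their covariances with a weight $\alpha\ge0$.

\begin{algorithm}[h]
\caption{The RepelRank Solver.}\label{alg:repel}
\begin{algorithmic}[1]
\State Start from arbitrary rankings $\sigma^1,\dots,\sigma^\ell$.
\State Let $\Psi=\sum_p\sum_i\lambda_i\Phi(u_i(\sigma^p))-\frac\alpha\ell\sum_{p<q}C(\sigma^p,\sigma^q)$.
\State A \emph{move} replaces one $\sigma^p$ by a ranking that differs from it in at most $2\ell$ positions.
\While{some move increases $\Psi$ by more than $1/(K\ell)$}
\State Make that move.
\EndWhile
\State Return the $\sigma^p$ with the largest $\Gamma(\sigma^p)$.
\end{algorithmic}
\end{algorithm}

Call $(\Phi,\alpha)$ a \emph{$\gamma$-certificate} for $f$ if
\begin{equation}\label{eq:cert}
f(X)-f(Y)\le\gamma+\Phi(U)+\Phi(S)-2\Phi(Y)-\alpha(S-XY)
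\end{equation}
whenever $X,Y\in[S,U]\subseteq[0,1]$ and $U+S=X+Y$. This inequality in three real variables controls instances of every size.

\begin{lemma}\label{lem:cert}
Given a $\gamma$-certificate and a fixed $\ell$, Algorithm~\ref{alg:repel} runs in polynomial time and returns $\sigma$ with $\Gamma(\sigma)\ge\Gamma^*-\gamma-(1+L+5\alpha)/\ell$.
\end{lemma}

\subsection{Regret analysis}

Every lower bound on a price below assumes $\mathrm{NP}\ne\mathrm{RP}$. We outline the arguments here and give full proofs in the supplementary material.

\begin{theorem}[Lower bound for every utility]\label{thm:lower}
For every $c\ge1$, we have $\Pi_c(f)\ge\kappa(f)$.
\end{theorem}
\begin{proof}[Proof Sketch]
Positions encode the vertices of a label cover instance, and arms encode labels. A type looks at $r$ positions with probabilities $w$. Consistent labels show it arm means distributed as $Z$, while inconsistent labels show it at most $Z^\perp$.
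\end{proof}

\begin{theorem}[Equal treatment with FlowRank]\label{thm:flow}
For every $\epsilon>0$ and every instance with $M\ge c$, FlowRank with $t_0=\mathrm{poly}(n/\epsilon)$ satisfies
\[
\Reg(t)\le\big(\kappa(f)+3Lc^{-1/4}+\Gamma^*-\Gamma_c^*+2\epsilon\big)t+\mathrm{poly}(n/\epsilon).
\]
Hence $\kappa(f)\le\Pi_c(f)\le\kappa(f)+3Lc^{-1/4}$, and $\lim_{c\to\infty}\Pi_c(f)=\kappa(f)$.
\end{theorem}
\begin{proof}[Proof Sketch]
Sampling the positions independently from $x$ loses at most $\kappa(f)$ against the linear program. The availabilities of different arms are negatively correlated, so each rounding step nearly reproduces this sampling. The errors are weighted by $\rho_{ik}$ and therefore do not grow with $K$.
\end{proof}

The next two theorems make no assumption on the instance.

\begin{theorem}[Dichotomy]\label{thm:all}
For every $f$, we have $g(f)/4\le\kappa(f)\le\Pi(f)\le g(f)$, and the upper bound is achieved by maximizing clicks. Efficient sublinear regret is possible if and only if $f$ is affine. If $f$ is convex, or if $f(x)+f(1-x)$ is constant, then $\Pi(f)=\kappa(f)=g(f)$.
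\end{theorem}
\begin{proof}[Proof Sketch]
Maximizing clicks is an assignment problem. The alternation points of the best affine approximation to $f$ supply the vector $Z$ in \eqref{eq:kappa}.
\end{proof}

\begin{theorem}[Equal treatment with RepelRank]\label{thm:repel}
Let $f$ be concave and let $h=f^\circ(1/2)$. Then
\[
\frac h2\le\Pi(f)\le\min\Big\{\max_{x\in[0,1]}\frac{f^\circ(x)}{1+4x(1-x)},\ \frac{f(1)-f(0)}2\Big\}.
\]
If also $f\in C^2$, $-f''$ is monotone and convex, and $|f(1)-f(0)-f'(1/2)|\le h/2$, then $\Pi(f)=\kappa(f)=h/2$. In particular, for Nash welfare,
\[
\Pi(f_R)=\frac14\ln\frac{(R+1)^2}{4R}\qquad\text{for }1<R\le2.
\]
\end{theorem}
\begin{proof}[Proof Sketch]
The lower bound uses types that look at only two positions. Each upper bound comes from a certificate. The exact one has $\alpha=2h$ and a piecewise quadratic $\Phi$.
\end{proof}

\begin{theorem}[A common order of positions]\label{thm:order}
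If $f$ is concave, the price is zero on the class of instances with $\rho_{i1}\ge\dots\ge\rho_{iK}$ for all $i$.
\end{theorem}
\begin{proof}[Proof Sketch]
Enumerate the arms at the first few positions. A move among the other positions changes each click rate only slightly, so ordinary local search is nearly optimal.
\end{proof}

\section{Examples}

Table~\ref{tab} evaluates the bounds for several utilities. For its last row, take $w$ uniform and $Z$ a uniformly random coordinate vector in $\mathbb R^r$. Then $Z^\perp=0$ with probability $(1-1/r)^r$, so $\kappa(f_R)\ge(1-1/r)^r\ln R-\ln r$. Now let $r$ grow slowly with $R$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Utility & Click maximization, $g(f)$ & Price $\Pi(f)$\\
\midrule
$x$ & $0$ & $0$\\
$x^2$ & $1/4$ & $1/4$\\
$2x-x^2$ & $1/4$ & $1/8$\\
$\min\{x,1/2\}$ & $1/4$ & $1/8$\\
Nash, $R=2$ & $0.0597$ & $\frac14\ln\frac98\approx0.0294$\\
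Nash, $R=10$ & $0.619$ & between $0.276$ and $0.348$\\
Nash, $R\to\infty$ & $(1-o(1))\ln R$ & between $(\frac1e-o(1))\ln R$ and $\frac12\ln R$\\
\bottomrule
\end{tabular}
\caption{Regret per round on arbitrary instances. Decimals are numerical values of the formulas.}\label{tab}
\end{table}

\section{Conclusion}

Under equal treatment, every non-affine utility forces efficient policies to incur linear regret in the worst case. The optimal rate is the decoupling gap for all utilities in the flexible limit, and for the utilities identified in Theorems~\ref{thm:all} and~\ref{thm:repel} on all instances. We have not determined whether $\Pi(f)=\kappa(f)$ always holds. In the remaining cases, which include Nash welfare with large $R$, our bounds differ by a factor of at most four. The lower bounds require the numbers of types and positions to grow.

\begin{thebibliography}{99}\small
\bibitem{adsy} S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Correlation robust stochastic optimization. SODA, 2010.
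\bibitem{ahmed} M. H. Ahmed, M. Ghasemi. Multi-user dueling bandits: A fair approach using Nash social welfare. arXiv:2605.01961, 2026.
\bibitem{almss} S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. J. ACM, 1998.
\bibitem{barman} S. Barman, O. Fawzi, P. Ferm\'e. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970, 2020.
\bibitem{crsvz} C. Chekuri, L. Rohwedder, N. Singer, J. Vondr\'ak, R. Zenklusen. Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696, 2026.
\bibitem{cheney} E. W. Cheney. \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.
\bibitem{cw} I. R. Cohen, D. Wajc. Randomized online matching in regular graphs. SODA, 2018.
\bibitem{ds} C. Daskalakis, V. Syrgkanis. Learning in auctions: Regret is hard, envy is easy. FOCS, 2016.
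\bibitem{dudycz} S. Dudycz, P. Manurangsi, J. Marcinkowski, K. Sornat. Tight approximation for proportional approval voting. IJCAI, 2020.
\bibitem{feige} U. Feige. A threshold of $\ln n$ for approximating set cover. J. ACM, 1998.
\bibitem{fnsw} M. Feldman, J. Naor, R. Schwartz, J. Ward. Improved approximations for $k$-exchange systems. ESA, 2011.
\bibitem{fw} Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput., 2014.
\bibitem{hossain} S. Hossain, E. Micha, N. Shah. Fair algorithms for multi-agent multi-armed bandits. NeurIPS, 2021.
\bibitem{komiyama} J. Komiyama, J. Honda, A. Takeda. Position-based multiple-play bandit problem with unknown position bias. NeurIPS, 2017.
\bibitem{lagree} P. Lagr\'ee, C. Vernade, O. Capp\'e. Multiple-play bandits in the position-based model. NeurIPS, 2016.
\bibitem{toprank} T. Lattimore, B. Kveton, S. Li, C. Szepesv\'ari. TopRank: A practical algorithm for online stochastic ranking. NeurIPS, 2018.
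\bibitem{lsv} J. Lee, M. Sviridenko, J. Vondr\'ak. Submodular maximization over multiple matroids via generalized exchange properties. Math. Oper. Res., 2010.
\bibitem{raz} R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.
\bibitem{zhou} T. Zhou, J. Liu, Y. Jiao, C. Dong, Y. Chen, Y. Gao, Y. Sun. Bandit learning to rank with position-based click models: Personalized and equal treatments. arXiv:2311.04528, 2023.
\end{thebibliography}

\newpage
\noindent{\bf\LARGE Supplementary Material}

\section{Proof of Lemma~\ref{lem:learn}}

We work in the original scale of click probabilities. The estimate $\tilde w_{ijk}$ has mean $w_{ijk}=\lambda_i\rho_{ik}\mu_{ij}$ and standard deviation at most $M/\sqrt{t_0}$. Put
\[
\eta_i=|\hat\lambda_i-\lambda_i|+\sum_{j,k}|\tilde w_{ijk}-w_{ijk}|.
\]
Then $\E\sum_i\eta_i\le(N+NM^2K)/\sqrt{t_0}\le n^4/\sqrt{t_0}$.

Projection onto $I$ does not increase the error, so $\hat\lambda_i|\hat\mu_{ij}-\mu_{ij}|\le|\sum_k\tilde w_{ijk}-\hat\lambda_i\mu_{ij}|\le\eta_i$. Hence $\lambda_i|\hat\mu_{ij}-\mu_{ij}|\le2\eta_i$.

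Let $m_i=\lambda_i\sum_j\mu_{ij}$ and $\tilde m_i=\sum_{j,k}\tilde w_{ijk}$. Both $\|\tilde m_i\hat\rho_i-m_i\rho_i\|_1$ and $|\tilde m_i-m_i|$ are at most $\eta_i$. Thus $m_i\|\hat\rho_i-\rho_i\|_1\le2\eta_i$. Since $\lambda_i\max_j\mu_{ij}\le m_i$, every ranking satisfies
\[
\lambda_i|\hat u_i(\sigma)-u_i(\sigma)|\le\lambda_i\max_j|\hat\mu_{ij}-\mu_{ij}|+m_i\|\hat\rho_i-\rho_i\|_1\le4\eta_i .
\]
As $f$ is bounded and Lipschitz, it follows that $\max_\sigma|\hat\Gamma(\sigma)-\Gamma(\sigma)|\le\frac12C_f\sum_i\eta_i$ for a suitable $C_f$. The same bound holds for $|\hat\Gamma_c^*-\Gamma_c^*|$.

Each round after $t_0$ therefore loses at most $\gamma+C_fn^4/\sqrt{t_0}$ in expectation. Each earlier round loses at most $L$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We use the following standard consequence of the PCP and parallel repetition theorems.

\begin{proposition}[Label cover \cite{almss,raz}]
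For every $\delta>0$ there are finite sets $A,B$ for which the following problem is NP-hard. The input is a simple bipartite graph $(V,W,E)$ without isolated vertices, with a map $\pi_{vy}:A\to B$ on each edge. A labeling $(a_v)_{v\in V},(b_y)_{y\in W}$ satisfies the edge $vy$ if $\pi_{vy}(a_v)=b_y$. Distinguish the case where some labeling satisfies every edge (YES) from the case where every labeling satisfies at most a $\delta$ fraction of the edges (NO).
\end{proposition}

Fix $r,w,Z$ as in \eqref{eq:kappa}. By continuity, it suffices to consider rational $w$ and finitely supported $Z$ with rational values and probabilities.

\textbf{Construction.} The positions are $V\times[r]$ and the arms are $V\times[r]\times A\times[c]$. A type is an outcome of the following experiment, and its arrival probability is the probability of that outcome.
\begin{enumerate}
\item Choose $y\in W$ with probability proportional to its degree.
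\item Choose independent uniform neighbors $v_1,\dots,v_r$ of $y$.
\item Independently, draw independent copies $(Z^b)_{b\in B}$ of $Z$.
\end{enumerate}
This type looks at position $(v_s,s)$ with probability $w_s$. Its mean for arm $(v_s,s,a,d)$ is $Z_s^{\pi_{v_sy}(a)}$, and its mean for every other arm is $0$. There are at most $|W|\,|V|^r|\operatorname{supp}Z|^{|B|}$ types, so the instance has polynomial size.

The means do not depend on $d$. Applying a uniformly random cyclic shift of $d$ to an optimal ranking shows that the instance is $c$-flexible.

\textbf{YES case.} Take a labeling that satisfies every edge, and place arm $(v,s,a_v,1)$ at position $(v,s)$. Each type has click rate $\langle w,Z^{b_y}\rangle$. Hence $\Gamma^*\ge\Gamma_{\rm yes}:=\E f(\langle w,Z\rangle)$.

\textbf{NO case.} Fix any ranking $\sigma$. Let $\phi_s(v)\in V$ and $a_s(v)\in A$ be the first and third coordinates of the arm at position $(v,s)$. For a random type, put $b_s=\pi_{v_sy}(a_s(v_s))$. For $s\ne s'$, we claim that
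\[
\PP(b_s=b_{s'})\le\delta,\qquad\PP(\phi_s(v_s)=v_{s'})\le\delta .
\]
For the first bound, label $V$ by $a_s$, and label each $y$ by $\pi_{v'y}(a_{s'}(v'))$ for a uniform neighbor $v'$. The probability in question is the expected fraction of satisfied edges. The second probability is at most $\E[1/\deg y]=|W|/|E|$. This is at most $\delta$, because some labeling satisfies one edge at every $y$.

With probability at least $1-2r^2\delta$, none of these events occurs. In that case, the arm at position $(v_s,s)$ can have nonzero mean only if its first two coordinates are $(v_s,s)$. The click rate is then at most $\sum_sw_sZ_s^{b_s}$, and the $b_s$ are distinct. The events and the $b_s$ depend only on $(y,v_1,\dots,v_r)$. Conditionally on these variables, $(Z_s^{b_s})_s$ therefore has the law of $Z^\perp$. By monotonicity of $f$,
\[
\Gamma(\sigma)\le\Gamma_{\rm no}:=\E f(\langle w,Z^\perp\rangle)+2r^2\delta L .
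\]

\textbf{From hardness to regret.} Suppose that an efficient policy satisfies \eqref{eq:price} on $c$-flexible instances with $\gamma<\kappa(f)$. Choose $r,w,Z,\delta$ and $\gamma'$ so that $\gamma<\gamma'<\Gamma_{\rm yes}-\Gamma_{\rm no}$.

Simulate the policy on the constructed instance for a polynomial number $t$ of rounds with $p(n)t^{a-1}\le\gamma'-\gamma$. Let $\sigma$ be the ranking in a uniformly random round, so that $\E[\Gamma^*-\Gamma(\sigma)]\le\gamma'$. In the YES case, Markov's inequality gives $\Gamma(\sigma)>\Gamma_{\rm no}$ with probability at least the positive constant $1-\gamma'/(\Gamma_{\rm yes}-\Gamma_{\rm no})$. In the NO case this never happens. Hence $\mathrm{NP}=\mathrm{RP}$. \qed

\section{Proof of Theorem~\ref{thm:flow}}

\textbf{The linear program.} In the graph of type $i$, the paths from $(0,0)$ to layer $K$ correspond to the maps $\tau:[K]\to[M]$. The endpoint $(K,z)$ of such a path satisfies
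\[
u_i(\tau)-K/G\le z/G\le u_i(\tau).
\]
A random ranking that attains $\Gamma_c^*$ therefore gives a feasible solution of \eqref{eq:lp} with value at least $\Gamma_c^*-\epsilon$.

Now decompose the optimal flow of type $i$ into paths. This gives a random map $\tau_i$ with marginals $x$, and the optimal value is at most $\sum_i\lambda_i\E f(u_i(\tau_i))$. Let $\tau$ be a random map with independent coordinates and marginals $x$. For each $i$, apply \eqref{eq:kappa} with $w=\rho_i$ and $Z=(\mu_{i\tau_i(k)})_k$. We obtain
\begin{equation}\label{eq:indep}
\E\Gamma(\tau)\ge\Gamma_c^*-\epsilon-\kappa(f).
\end{equation}

\textbf{One rounding step.} We have $a_{kj}\ge\eta$ and $1-q_{kj}=a_{k+1,j}/a_{kj}$, so $q_{kj}\in[0,1]$. Let $A_k$ be the set $A$ just before step $k$. In both branches of the algorithm, an arm $j\in A_k$ survives step $k$ with conditional probability $1-q_{kj}$. Two distinct arms $j,j'\in A_k$ both survive with conditional probability at most $(1-q_{kj})(1-q_{kj'})$. By induction,
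\[
\PP(j\in A_k)=a_{kj},\qquad\PP(j,j'\in A_k)\le a_{kj}a_{kj'} .
\]
For a fixed $J\subseteq[M]$, let $x_k(J)=\sum_{j\in J}x_{kj}$ and $Q_k(J)=\sum_{j\in J\cap A_k}q_{kj}$. Since $x_k([M])=1$,
\[
\E Q_k(J)=(1-\eta)x_k(J),\qquad
\operatorname{Var}Q_k(J)\le\sum_jq_{kj}^2a_{kj}\le\frac1\eta\sum_jx_{kj}^2\le\frac1{c\eta}=\eta^3 .
\]
By Chebyshev's inequality, step $k$ takes the second branch with probability at most $\eta$.

Let $P_k(J)$ be the probability, given the past, that step $k$ places an arm of $J$. In the first branch, $P_k(J)=Q_k(J)$. Therefore
\begin{equation}\label{eq:step}
\E\big(x_k(J)-P_k(J)\big)_+\le\eta+\eta+\eta^{3/2}\le3\eta .
\end{equation}

\textbf{Combining the steps.} Fix a type $i$, and take $\tau$ independent of the rounding. Let $V_k$ be the mean of the arm placed in step $k$, or $0$ if no arm is placed. Put
\[
H_k=\E f\Big(\sum_{l\le k}\rho_{il}V_l+\sum_{l>k}\rho_{il}\mu_{i\tau(l)}\Big).
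\]
Condition on the steps before $k$ and on $(\tau(l))_{l>k}$. As a function of the mean at position $k$, the integrand is a nondecreasing $L\rho_{ik}$-Lipschitz function $\varphi$. With $J_\theta=\{j:\mu_{ij}>\theta\}$, inequality \eqref{eq:step} gives
\[
H_{k-1}-H_k=\E\int_0^1\varphi'(\theta)\big(x_k(J_\theta)-P_k(J_\theta)\big)\,d\theta\le3\eta L\rho_{ik}.
\]
Summing over $k$ yields $H_K\ge H_0-3\eta L$. Filling the empty positions cannot decrease a click rate, so the output satisfies $\E\Gamma(\sigma)\ge\E\Gamma(\tau)-3\eta L$.

The regret bound now follows from \eqref{eq:indep} and Lemma~\ref{lem:learn} with $t_0=\lceil(C_fn^4/\epsilon)^2\rceil$. Theorem~\ref{thm:lower} supplies the lower bound on $\Pi_c(f)$. \qed

\section{Proof of Theorem~\ref{thm:all}}

Write $g=g(f)$ and let $A$ be a best affine approximation to $f$. Its slope is nonnegative, since a negative slope would make the oscillation of $f-A$ exceed that of $f$.

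A maximum-weight assignment with weights $\sum_i\lambda_i\rho_{ik}\mu_{ij}$ maximizes the total click rate. It therefore maximizes $\sum_i\lambda_iA(u_i(\sigma))$, which is within $g/2$ of $\Gamma(\sigma)$ for every $\sigma$. Its loss is at most $g$, and Lemma~\ref{lem:learn} gives $\Pi(f)\le g$.

If $f$ is affine, then $g=0$. Restarting the policy on epochs of lengths $T=1,2,4,\dots$ with $t_0=\lceil T^{2/3}\rceil$ gives regret $O(n^4t^{2/3})$.

Now let $f$ be non-affine, so that $g>0$. The function $F=f-A+g/2$ takes values in $[0,g]$ and has the same decoupling gap as $f$. By Chebyshev's alternation theorem \cite{cheney}, $A$ is unique, and there are points $x_1<x_2<x_3$ at which $F$ takes the values $(g,0,g)$ or $(0,g,0)$. Write $x_2=\theta x_3+(1-\theta)x_1$.

\emph{Pattern $(g,0,g)$.} Take $w$ uniform, and let $Z_1=\dots=Z_r$ take values in $\{x_1,x_3\}$ with mean $x_2$. Then $\E F(\langle w,Z\rangle)=g$. By the law of large numbers, $\E F(\langle w,Z^\perp\rangle)\to F(x_2)=0$ as $r\to\infty$. Hence $\kappa(f)\ge g$.

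\emph{Pattern $(0,g,0)$.} Take $w=(\theta,1-\theta)$, and let $Z$ be uniform on $\{(x_3,x_1),(x_1,x_3)\}$. The difference in \eqref{eq:kappa} is $\frac14\big[F(x_2)+F(\theta x_1+(1-\theta)x_3)\big]\ge g/4$.

In both cases, Theorem~\ref{thm:lower} gives $\Pi(f)\ge\kappa(f)\ge g/4>0$.

A convex $F$ cannot have the second pattern. If $f(x)+f(1-x)$ is constant, uniqueness of $A$ gives $F(1-x)=g-F(x)$, so reflection turns the second pattern into the first. In either situation, $\kappa(f)=\Pi(f)=g$. \qed

\section{Proof of Lemma~\ref{lem:cert}}

We first split the difference between two rankings into small moves. This is the usual cutting of alternating paths, with each piece closed up so that every position stays filled.

\begin{lemma}\label{lem:exchange}
Let $\sigma,\sigma^*$ be rankings and let $\bar\rho$ be a probability vector on $[K]$. There are a map $\tau:[K]\to[M]$ and a partition of $[K]$ into blocks of size at most $2\ell$ such that:
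\begin{enumerate}
\item[(i)] for each block $B$, the map $\sigma_B$ that equals $\tau$ on $B$ and $\sigma$ elsewhere is a ranking;
\item[(ii)] the positions with $\tau(k)\ne\sigma^*(k)$ have total $\bar\rho$-weight at most $1/\ell$;
\item[(iii)] if $\sigma(k)=\sigma^*(k)$, then $\{k\}$ is a block and $\tau(k)=\sigma(k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw an arrow $k\to k'$ when $\sigma^*(k)=\sigma(k')$. The components are directed paths and cycles, including loops. Each cycle of length at most $\ell$ is a block.

Number the positions consecutively along each other component. For an offset $o\in\{1,\dots,\ell\}$, cut the arrow leaving each position whose number is congruent to $o$ modulo $\ell$. For some $o$, the tails of the cut arrows have weight at most $1/\ell$. Every long cycle is cut at least once, and the resulting segments have at most $2\ell$ positions. These segments are the remaining blocks.

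If a segment starts at $k'$ and ends at the tail $k$ of a cut arrow, set $\tau(k)=\sigma(k')$. Everywhere else, set $\tau=\sigma^*$. Each $\sigma_B$ either permutes the arms within $B$ cyclically, or shifts them and brings in one arm that $\sigma$ does not use. In both cases it is a ranking.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Since $|\Psi|\le\ell(\|\Phi\|_\infty+\alpha)$, the algorithm makes $O(K\ell^2)$ moves. Each is found among at most $\ell(KM)^{2\ell}$ candidates.

Consider the final rankings. Fix $p$ and apply Lemma~\ref{lem:exchange} to $\sigma=\sigma^p$, an optimal $\sigma^*$, and $\bar\rho=\sum_i\lambda_i\rho_i$. No move to a ranking $\sigma_B$ gains more than $1/(K\ell)$, and there are at most $K$ blocks. Moreover, $C(\cdot,\sigma^q)$ is a sum of terms that each depend on one position. Summing over the blocks gives
\begin{equation}\label{eq:local}
\sum_i\lambda_i\sum_B\big[\Phi(u_i(\sigma_B))-\Phi(u_i(\sigma^p))\big]
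-\frac\alpha\ell\sum_{q\ne p}\big[C(\tau,\sigma^q)-C(\sigma^p,\sigma^q)\big]\le\frac1\ell .
\end{equation}

For a type $i$, put $X=u_i(\tau)$, $Y=u_i(\sigma^p)$, $\Delta_B=u_i(\sigma_B)-Y$, and
\[
S=\sum_k\rho_{ik}\min\{\mu_{i\tau(k)},\mu_{i\sigma^p(k)}\},\qquad
U=\sum_k\rho_{ik}\max\{\mu_{i\tau(k)},\mu_{i\sigma^p(k)}\}.
\]
Then $U+S=X+Y$ and $S-XY=C_i(\tau,\sigma^p)$. Let the positive $\Delta_B$ sum to $P$ and the negative ones to $-Q$. We have $P-Q=X-Y$ and $S\le Y-Q\le Y+P\le U$. Consequently,
\begin{align*}
\sum_B[\Phi(Y+\Delta_B)-\Phi(Y)]&\ge\Phi(Y+P)+\Phi(Y-Q)-2\Phi(Y)\\
&\ge\Phi(U)+\Phi(S)-2\Phi(Y)\\
&\ge f(X)-f(Y)-\gamma+\alpha C_i(\tau,\sigma^p).
\end{align*}
The first line applies concavity to increments of the same sign. The second applies concavity to two pairs with the same sum. The third is \eqref{eq:cert}.

Insert this bound into \eqref{eq:local}. Including the term $q=p$ costs at most $\alpha/\ell$. By (ii), replacing $\tau$ with $\sigma^*$ changes $\Gamma(\tau)$ by at most $L/\ell$ and each $C(\tau,\cdot)$ by at most $2/\ell$. Hence
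\[
\Gamma^*-\Gamma(\sigma^p)+\alpha\Big[C(\sigma^*,\sigma^p)-\frac1\ell\sum_qC(\sigma^*,\sigma^q)\Big]+\frac\alpha\ell\sum_qC(\sigma^p,\sigma^q)\le\gamma+\frac{1+L+5\alpha}\ell .
\]
Average over $p$. The bracket averages to zero, and $\sum_{p,q}C(\sigma^p,\sigma^q)\ge0$ because $C$ is positive semidefinite. So some $\sigma^p$ satisfies the claimed bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:repel}}

Taking $w=(\frac12,\frac12)$ and $Z$ uniform on $\{(0,1),(1,0)\}$ gives $\kappa(f)\ge h/2$. The lower bound then follows from Theorem~\ref{thm:lower}.

By Lemmas~\ref{lem:learn} and~\ref{lem:cert}, a $\gamma$-certificate implies $\Pi(f)\le\gamma$. Since $U+S-2Y=X-Y$, inequality \eqref{eq:cert} is unchanged when the same affine function is added to $f$ and $\Phi$.

\textbf{1) The General Bounds:}
Take $\Phi=f/2$ and $\alpha=0$. By monotonicity,
\[
f(X)-\tfrac12\big(f(U)+f(S)\big)\le\tfrac12\big(f(1)-f(0)\big),
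\]
which recovers the known local search bound.

Next, let $\gamma=\max_xf^\circ(x)/(1+4x(1-x))$. Replace $f$ by $f^\circ\ge0$, and take $\Phi=f^\circ/2$ and $\alpha=4\gamma$. We must show that
\[
f^\circ(X)-\tfrac12\big(f^\circ(U)+f^\circ(S)\big)+4\gamma(S-XY)\le\gamma .
\]
If $X\in\{0,1\}$, then $S=XY$ and this is clear. Otherwise, put
\[
\beta=\frac{S-XY}{X(1-X)}=\frac SX+\frac{1-U}{1-X}-1\in[-1,1].
\]
Concavity and $f^\circ(0)=f^\circ(1)=0$ give $f^\circ(S)+f^\circ(U)\ge(1+\beta)f^\circ(X)$. The left side is thus at most $\frac{1-\beta}2f^\circ(X)+4\gamma\beta X(1-X)$. This expression is affine in $\beta$, and it is at most $\gamma$ at both $\beta=1$ and $\beta=-1$.

\textbf{2) The Exact Certificate:}
If $h=0$, then $f$ is affine, so assume $h>0$. The substitution $(X,Y,S,U)\mapsto(1-X,1-Y,1-U,1-S)$ preserves $S-XY$, so certificates can be reflected. The argument below does not use monotonicity of $f$. We may therefore assume that $-f''$ is nonincreasing.

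For $v\in[-1,1]$, define
\[
D(v)=\frac{f(\frac12)+\frac v2f'(\frac12)-f(\frac{1+v}2)}h=\frac{v^2}{4h}\int_0^1(1-z)\,(-f'')\Big(\frac{1+zv}2\Big)dz,
\]
and let $\zeta=(f(1)-f(0)-f'(\frac12))/(2h)$. Then $D(-1)=1+\zeta$ and $D(1)=1-\zeta$. The function $D(v)/v^2$ is nonincreasing and convex. It follows that $0\le\zeta\le1/4$ and
\[
D(v)=v^2\big(1+\zeta\,\omega(v)\big),\quad\text{where $\omega$ is nonincreasing and }-1\le\omega(v)\le-v .
\]
If $\zeta=0$, we take $\omega(v)=-v$.

Up to an affine function, $f(X)=-hD(2X-1)$. We choose
\[
\Phi(X)=-h\,\psi(2X-1),\qquad\psi(v)=\tfrac12v^2-\zeta v|v|,\qquad\alpha=2h,\qquad\gamma=h/2 .
\]
The function $\Phi$ is concave. Put $x=2X-1$, and define $y,u,s$ in the same way. Then $4(S-XY)=1-(u-s)-xy$, so \eqref{eq:cert} becomes
\begin{equation}\label{eq:key}
D(y)-D(x)-2\psi(y)+\psi(u)+\psi(s)\le\tfrac12(u-s+xy)
\end{equation}
for $x,y\in[s,u]\subseteq[-1,1]$ with $u+s=x+y$. For fixed $\omega$, this inequality is affine in $\zeta$. It suffices to check $\zeta=0$ and $\zeta=1/4$.

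For $\zeta=0$, twice the right side minus twice the left side equals
\[
x^2+(1+s)(x-s)+(1-u)(u-x)\ge0 .
\]

For $\zeta=1/4$, let $\chi=4\psi$. Thus $\chi(v)=v^2$ for $v\ge0$ and $\chi(v)=3v^2$ for $v\le0$. Let $m=y^2\omega(y)-x^2\omega(x)$. After multiplication by four, \eqref{eq:key} reads
\[
H:=m+2y|y|-4x^2+\chi(u)+\chi(s)-2(u-s)-2xy\le0 .
\]
The properties of $\omega$ give two bounds on $m$:
\[
\text{(a)}\quad m\le x^2-y^3;\qquad\qquad\text{(b)}\quad m\le\omega(y)(y^2-x^2)\quad\text{if }x\le y .
\]
Fix $x,y$ and set $u=x+y-s$. Then $H$ is convex in $s$ on $[\max\{-1,x+y-1\},\min\{x,y\}]$. We only need to check the endpoints, which leads to three cases. Write $v_+=\max\{v,0\}$ and $v_-=\max\{-v,0\}$.

\emph{Case 1: $\{u,s\}=\{x,y\}$.} By (a),
\[
H\le2y^2+y|y|-y^3-J(x),\qquad J(x)=2x_+^2+2|x-y|+2xy .
\]
\begin{itemize}
\item If $y\le0$, use $|x-y|+xy\ge y^2$ to get $H\le-y^2(1+y)\le0$.
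\item If $0<y\le\frac13$, the convex function $J$ has one-sided derivatives $6y-2\le0$ and $6y+2>0$ at $x=y$. Hence $J\ge J(y)=4y^2$, and $H\le0$.
\item If $y>\frac13$, then $J(x)\ge2y+2x_+^2-2x(1-y)\ge2y-\frac12(1-y)^2$. Hence
\[
H\le-(1-y)\big[y(2-y)-\tfrac12(1-y)\big]\le0 .
\]
\end{itemize}

\emph{Case 2: $u=1$.} Here $s=x+y-1$ and $x+y\ge0$. Using $\chi(s)\le3s^2$, we get
\[
H\le m-x^2+2y|y|-y^2-4(1-y)(x+y).
\]
\begin{itemize}
\item If $y\le0$, then (a) gives $H\le-y^2(3+y)\le0$.
\item If $y>0$ and $x\ge0$, then (a) gives $H\le(1-y)(y^2-4y)\le0$.
\item If $-y\le x<0$, then (b) gives $m\le-y(y^2-x^2)$. Hence $H\le(1-y)(x+y)(y-x-4)\le0$.
\end{itemize}

\emph{Case 3: $s=-1$.} Here $u=x+y+1$ and $x+y\le0$. Since $\chi(u)=u^2+2u_-^2$, we have
\[
H=m+2y|y|+y^2-3x^2+2u_-^2 .
\]
\begin{itemize}
\item If $y\le0$, note that $u\ge x$ implies $u_-^2\le x^2$. Then (a) gives $H\le-y^2(1+y)\le0$.
\item If $y>0$, then $u_-=0$ and $x\le-y$. By (b), $m\le x^2-y^2$, so $H\le2(y^2-x^2)\le0$.
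\end{itemize}
This proves \eqref{eq:key}. Hence $\Pi(f)=\kappa(f)=h/2$.

\textbf{3) Nash Welfare:}
The function $-f_R''$ is decreasing and convex. Put $z=(R-1)/(R+1)$, which is at most $1/3$ when $R\le2$. Then
\[
h=\ln\frac{R+1}{2\sqrt R}=-\tfrac12\ln(1-z^2)\ge\frac{z^2}2,\qquad
\zeta h=\operatorname{artanh}z-z\le\frac{z^3}{3(1-z^2)} .
\]
Therefore $0\le\zeta\le2z/(3(1-z^2))\le1/4$. Part 2 applies and gives $\Pi(f_R)=h/2=\frac14\ln\frac{(R+1)^2}{4R}$. \qed

\section{Proof of Theorem~\ref{thm:order}}

The Bernstein polynomials of $f$ converge to $f$ uniformly and preserve concavity, monotonicity and the Lipschitz bound. We may thus assume that $f$ is smooth, with $f''\ge-H$ for a constant $H$.

Let $d=\ell^2$. If $K\le d$, use exhaustive search. Otherwise, enumerate all placements of distinct arms at the first $d$ positions. For each placement, run local search on $\Gamma$ with a single ranking. A move changes at most $2\ell$ of the other positions and is accepted if it gains more than $1/(K\ell)$. Return the best ranking found. For fixed $\ell$, this takes polynomial time.

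Let $\sigma$ be the local optimum for the placement that agrees with $\sigma^*$. Apply Lemma~\ref{lem:exchange} with $\bar\rho=\sum_i\lambda_i\rho_i$, and define $X,Y,\Delta_B$ as in the proof of Lemma~\ref{lem:cert}. By (iii), each block that changes $\sigma$ avoids the first $d$ positions. Since $\rho_{ik}\le1/k$, we have $|\Delta_B|\le2\ell/d=2/\ell$. Also $\sum_B|\Delta_B|\le1$. Taylor's theorem and concavity give
\[
\sum_B[f(Y+\Delta_B)-f(Y)]\ge f'(Y)(X-Y)-\frac H2\sum_B\Delta_B^2\ge f(X)-f(Y)-\frac H\ell .
\]
Average over the types, and use local optimality together with (ii). This yields $\Gamma^*-\Gamma(\sigma)\le(1+L+H)/\ell$.

Finally, sort each $\hat\rho_i$ into nonincreasing order before calling the solver. Since $\rho_i$ is nonincreasing, sorting does not increase $\|\hat\rho_i-\rho_i\|_1$, so the proof of Lemma~\ref{lem:learn} applies unchanged. Letting $\ell\to\infty$ shows that the price is zero. \qed

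\end{document}
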